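\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\Gp}{G_n^{(p)}}
\newcommand{\TopJ}{\operatorname{TopJ}}
\newcommand{\probc}{\stackrel{\mathrm P}{\longrightarrow}}
\newenvironment{enumeratea}{\begin{enumerate}[label=\textup{(\alph*)}]}{\end{enumerate}}
\newenvironment{enumeratei}{\begin{enumerate}[label=\textup{(\roman*)}]}{\end{enumerate}}

\title[Root finding by subcritical percolation]
{A short proof of root finding by subcritical percolation on random recursive trees with shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

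\begin{document}

\begin{abstract}
A random recursive tree is observed without labels, together with independent
Erd\H{o}s--R\'enyi edges of probability $\lambda/n$. Bhamidi and Sakanaveeti
showed that a root confidence set of bounded size is obtained by percolating
this graph with parameter $p<\min\{1/(\lambda+2),1/3\}$ and listing the most
central vertices of the largest components. We give a short proof of this
theorem, valid for all $p<1/(\lambda+2)$. It rests on two facts about the
percolated graph: paths between early vertices use only tree edges, and every
large connected set contains an early vertex. The first is a path count and
the second a linear differential inequality. The same estimates lead to a short
proof of Bhamidi and Sakanaveeti's description of the largest components.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A network that has grown one vertex at a time is often seen only in its final
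state, with no record of the order of arrival. The root-finding problem asks
for a short list of vertices that is likely to contain the first one. The
length of the list may depend on the permitted error, but not on the size of
the network.

For the random recursive tree, Bubeck, Devroye and Lugosi \cite{BDL17} solved
this problem with Jordan centrality, which favors vertices whose removal leaves
no dominant component. The root has two large branches, whereas a late vertex
has few descendants and so cuts little away from the tree. This reasoning does
not apply as it stands once extra edges create cycles.

We consider the union of a random recursive tree and an independent
Erd\H{o}s--R\'enyi graph of shortcuts with edge probability $\lambda/n$.
Bhamidi and Sakanaveeti \cite{BS26} proposed to keep each observed edge with
probability $p$ and to apply Jordan centrality in the largest surviving
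components. For $p<1/(\lambda+2)$ they identified these components: each is a
large cluster of the percolated tree, or \emph{blob}, enlarged by a constant
factor through shortcuts. Under the further condition $p<1/3$ they proved that
the procedure finds the root. Their proof represents the root component as a
recursive tree with random vertex weights and analyzes a weighted form of
Jordan centrality.

\subsection{Informal description of our contributions}
We show that the argument for trees can be run directly in the percolated
graph. Call the vertices $1,\dots,K$ early. For large $K$, the following hold
with probability close to one.
\begin{itemize}
\item Every path between two early vertices consists of tree edges.
\item Every connected set of at least $\delta n^p$ vertices contains an early
vertex.
\end{itemize}
A vertex as central as the root must cut a large connected set away from the
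root. That set contains an early vertex, so the cutting vertex lies on the tree
path to an early vertex and is early itself. Likewise, each component as large
as that of the root contains an early vertex, so there are at most $K$ such
components.

The first fact is a first-moment bound, in which the tree is averaged over along
with the shortcuts. For the second we insert the shortcuts one at a time. As
long as the sum of squared component sizes is $O(n)$, the sum of their $r$th
powers grows at a bounded relative rate, so the estimate reduces to one for the
tree alone.

The root-finding proof consists of Lemmas~\ref{lem:forest}--\ref{lem:late} and
the deterministic argument of Section~\ref{sec:rootproof}. It needs neither the
limit law of the blob sizes nor the asymptotics of the largest components. It
also has no branching-process comparison for the shortcuts, no conditioning on
the root blob and no weighted centrality. The condition $p<1/3$, which
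\cite{BS26} uses for the second moment of the weights, therefore disappears. We
also reprove the component theorem of \cite{BS26}, so that both main results of
that paper are covered.

\medskip\noindent\textbf{Organization of the paper.}
The model and the algorithm are described in Section~\ref{sec:model}, and the
theorems are in Section~\ref{sec:results}. Section~\ref{sec:discussion} places
them in the literature and gives the sources of the ideas we use.
Section~\ref{sec:proofs} contains the proofs.

\section{Model and notation}\label{sec:model}

Fix $\lambda>0$ and let $n>\lambda$. Let $P_2,P_3,\dots$ be independent, with
$P_j$ uniform on $[j-1]=\{1,\dots,j-1\}$. The random recursive tree $T_n$ has
vertex set $[n]$, root $1$ and edges $\{P_j,j\}$, $2\le j\le n$. Labels increase
along paths leaving the root. Let $H_n$ be an independent Erd\H{o}s--R\'enyi
graph on $[n]$ with edge probability $\lambda/n$. The observer sees
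$G_n^\circ$, the graph $G_n=T_n\cup H_n$ with its labels erased.

Paths are self-avoiding and may consist of a single vertex. For a graph $G$, we
write $G-A$ for the result of deleting the vertices in $A$, and
\[
S_r(G)=\sum_{\cC\text{ a component of }G}|\cC|^r .
\]
For $r\ge1$, this quantity cannot decrease when vertices or edges are added.
The abbreviation \emph{whp} means with probability tending to one as
$n\to\infty$.

\subsection{Percolation}
Let $\Gp$ be obtained by keeping each edge of $G_n$ independently with
probability $p$. We assume throughout that
\begin{equation}\label{eq:range}
0<p<\frac1{\lambda+2},\qquad\text{and put}\qquad
\beta=p\lambda,\quad \rho=\frac{\beta}{1-2p}.
\end{equation}
Then $p<1/2$ and $\beta<\rho<1$. Constants may depend on $p$ and $\lambda$.

Let $R_2,R_3,\dots$ be independent Bernoulli($p$) variables, independent of the
$P_j$. The kept tree edges form the forest $F_n$, which contains $\{P_j,j\}$
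when $R_j=1$. Given $(T_n,F_n)$, the graph $\Gp$ is $F_n$ together with each
pair that is not an edge of $T_n$, independently with probability $\beta/n$.
From now on, \emph{shortcut} means an edge of $\Gp$ outside $F_n$. (One may
instead percolate $T_n$ and $H_n$ separately, so that a deleted tree edge can
also be a shortcut. The proofs cover that convention as well, with $e=0$ in
Lemma~\ref{lem:amplify}.)

The components of $F_n$ are the \emph{blobs}. We list them by decreasing size
as $\cB_{n,1},\cB_{n,2},\dots$, breaking ties by least label, and put
$W_{n,k}=|\cB_{n,k}|$. The blob of $u$ is $\cB_n(u)$, and the component of $u$
in $\Gp$ is $\cC_n(u)$. The least vertex of a blob is its \emph{founder}; thus
the founders are $1$ and the vertices $j$ with $R_j=0$. Let $D_i(n)$ be the
number of descendants of $i$ in $F_n$, counting $i$. A blob with founder $i$
has size $D_i(n)$.

For a connected graph $\cC$, the Jordan score $\psi_{\cC}(v)$ is the size of
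the largest component of $\cC-\{v\}$. Let $\TopJ_L(\cC)$ be the $L$ vertices of
lowest score, or all of $\cC$ if $|\cC|<L$. With $\cC_{n,1},\cC_{n,2},\dots$
the components of $\Gp$ in order of decreasing size, the algorithm of
\cite{BS26} returns
\[
\cH_{K,L}(G_n^\circ)=\bigcup_{k\le K}\TopJ_L(\cC_{n,k}).
\]
Ties may be broken by any rule. The retention parameter of the algorithm is
called $q$ in \cite{BS26}.

\section{Results}\label{sec:results}

The first theorem is \cite[Theorem~3.1]{BS26}.

\begin{thm}[Blobs and largest components]\label{thm:blobs}
Assume \eqref{eq:range}.
\begin{enumeratea}
\item The rank of the root blob is tight:
\[
\lim_{K\to\infty}\limsup_{n\to\infty}
\PP\big(\cB_n(1)\notin\{\cB_{n,1},\dots,\cB_{n,K}\}\big)=0 .
\]
\item For fixed $k$, the number $N_{n,k}$ of blobs of size $k$ satisfies
\[
\frac{N_{n,k}}n\probc q_k:=\frac{1-p}{p}B\Big(k,1+\frac1p\Big),
\]
where $B$ is the Beta function, and
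$\sum_{\ell\ge k}q_\ell\sim(1-p)\Gamma(1+1/p)k^{-1/p}$ as $k\to\infty$. The
size of the blob of a uniform vertex converges in law to the distribution
$(kq_k)_{k\ge1}$, whose mean is $1/(1-2p)$.
\item For fixed $K$, whp $\cB_{n,k}\subseteq\cC_{n,k}$ for all $k\le K$.
Moreover, for fixed $k$,
\[
|\cC_{n,k}|=\frac{W_{n,k}}{1-\rho}+o_{\PP}(n^p).
\]
\end{enumeratea}
\end{thm}

The second is \cite[Theorem~3.2]{BS26} without the hypothesis $p<1/3$.

\begin{thm}[Root finding]\label{thm:root}
Assume \eqref{eq:range}. For each $\eps>0$ there is a finite
$K=K(\eps,p,\lambda)$ such that
\[
\liminf_{n\to\infty}\PP\big(1\in\cH_{K,K}(G_n^\circ)\big)\ge1-\eps .
\]
In particular, $G_n^\circ$ admits a root confidence set of at most $K^2$
vertices.
\end{thm}

\section{Discussion and related work}\label{sec:discussion}

\noindent\textbf{Root finding in trees and beyond.}
The comparison of two large early subtrees with the small subtrees of late
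vertices is due to \cite{BDL17}, and Section~\ref{sec:rootproof} adapts it to a
graph with cycles. Growing trees with Erd\H{o}s--R\'enyi noise were proposed as
a statistical model by Crane and Xu \cite{CX24}. Other networks with cycles are
treated in \cite{BCL23}. Devroye, Lugosi and Maitra \cite{DLM26} construct
confidence sets of size $O(\eps^{-1}\log(1/\eps))$ in the present model whenever
$\lambda=\lambda_n=o(\log n)$. Their estimator is different: it applies Jordan
centrality to the subgraph spanned by vertices of high degree. Its analysis uses
large deviations for degrees and exchangeability of subtrees.

\medskip\noindent\textbf{The percolation method.}
The closest work is \cite{BS26}. The algorithm, the decomposition into blobs
and both statements come from there, apart from the wider range in
Theorem~\ref{thm:root}. So do the use of a moment of order $r>1/p$ to discard
late blobs, and the observation that two leading blobs are joined with
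probability of order $n^{2p-1}$. What is new here is the reduction of root
finding to Lemmas~\ref{lem:paths} and~\ref{lem:late}, and the direct route to
these two lemmas. No result of \cite{BS26} or \cite{DLM26} is used.

\medskip\noindent\textbf{Blobs and subcritical components.}
Lemmas~\ref{lem:forest} and~\ref{lem:counts} collect known facts, which we prove
for completeness. See Simon \cite{Sim55} for the mean blob counts, K\"ursten
\cite{Kur16} for moment recursions, Baur and Bertoin \cite{BB16} for the Yule
embedding with percolation, and Peres and Qin \cite{PQ26} for a similar
bounded-difference argument. Path counting is a classical way to bound
subcritical clusters. The drift of $S_r$ under the addition of random edges is
computed by Janson and Luczak \cite[Section~3]{JL08}; see also
\cite{SW07,JS12}, which allow an initial graph. We borrow this computation in
Lemma~\ref{lem:late} and truncate $S_2$ to make the resulting inequality linear.
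Lemma~\ref{lem:amplify} is an exploration argument in the spirit of Janson
\cite{Jan08}. For the role of early vertices in subcritical percolation on
uniform attachment graphs, see \cite{BBHR25}.

\medskip\noindent\textbf{Limitations.}
As in \cite{BS26}, $\lambda$ is fixed and $K$ is not optimized. We recover
neither the range of $\lambda_n$ nor the size bound that \cite{DLM26} obtains
for its estimator. We make no claim about $p\ge1/(\lambda+2)$.

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:forest} and~\ref{sec:shortcuts} contain the three lemmas
shared by the two theorems. Section~\ref{sec:blobproof} proves
Theorem~\ref{thm:blobs}. Section~\ref{sec:rootproof} proves
Theorem~\ref{thm:root} and can be read directly after
Section~\ref{sec:shortcuts}.

We quote two textbook results. A Yule process $Y$ of rate $a$, started from one
individual, satisfies $e^{-at}Y(t)\to\xi$ almost surely, with $\xi$ exponential
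of mean one \cite[Chapter~III]{AN72}. If a function of $n$ independent variables
changes by at most $c$ when one variable is changed, its variance is at most
$nc^2/2$; this is the Efron--Stein inequality \cite[Chapter~3]{BLM13}.

\subsection{The percolated tree}\label{sec:forest}

\begin{lem}[Forest estimates]\label{lem:forest}\leavevmode
\begin{enumeratea}
\item For each integer $r\ge1$ there is $c_r<\infty$ such that
$\EE D_i(n)^r\le c_r(n/i)^{pr}$ for all $i\le n$.
\item $\EE S_2(F_n)\le n/(1-2p)$.
\item Almost surely, $n^{-p}D_i(n)\to\zeta_i\in(0,\infty)$ for every $i$, and
distinct founders have distinct limits.
\end{enumeratea}
\end{lem}

\begin{proof}
(a) Given $F_m$ with $m\ge i$, vertex $m+1$ becomes a descendant of $i$ with
probability $pD_i(m)/m$. The polynomial $\phi(x)=x(x+1)\cdots(x+r-1)$ satisfies
$x(\phi(x+1)-\phi(x))=r\phi(x)$. Hence
\[
\EE D_i(n)^r\le\EE\phi(D_i(n))=r!\prod_{m=i}^{n-1}\Big(1+\frac{pr}m\Big)
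\le r!\,(en/i)^{pr}.
\]

(b) Vertex $m+1$ joins a given blob of size $w$ with probability $pw/m$, which
raises $S_2$ by $2w+1$. If it joins no blob, $S_2$ rises by $1$. So
$\EE S_2(F_{m+1})=(1+2p/m)\EE S_2(F_m)+1$, and the bound follows by induction.

(c) Realize the trees $T_n$ as the genealogy of a rate-one Yule process whose
$n$th individual is born at time $\tau_n$. Then
$ne^{-\tau_n}\to\xi\in(0,\infty)$. The descendants of $i$ in the forest form a
rate-$p$ Yule process started at time $\tau_i$, so
$e^{-p(\tau_n-\tau_i)}D_i(n)\to\xi_i$ with $\xi_i$ exponential. This gives the
limit $\zeta_i=\xi^{-p}e^{-p\tau_i}\xi_i$. If $i<j$ and $j$ is a founder, then
the two families are disjoint and evolve independently given the history up to
time $\tau_j$. Since $\xi_j$ has a continuous conditional law,
$e^{-p\tau_i}\xi_i\ne e^{-p\tau_j}\xi_j$ almost surely.
\end{proof}

\subsection{Adding the shortcuts}\label{sec:shortcuts}

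\begin{lem}[Path count]\label{lem:paths}\leavevmode
\begin{enumeratea}
\item For fixed $K$, whp every path of $\Gp$ with both ends in $[K]$ lies in
$F_n$.
\item $\EE|\cC_n(u)|=O(n^p)$ for fixed $u$, and $\EE S_2(\Gp)=O(n)$.
\end{enumeratea}
\end{lem}

\begin{proof}
Put $\chi_u=\EE|\cB_n(u)|$. The founder of $\cB_n(u)$ is at most $u$, so
Lemma~\ref{lem:forest} gives
\begin{equation}\label{eq:chi}
\chi_u=O(n^p)\ \text{ for fixed }u,\qquad
\sum_{u\le n}\chi_u=\EE S_2(F_n)\le\frac n{1-2p}.
\end{equation}
Since $F_n$ is a forest, $\chi_u$ is also the sum of
$\PP(\gamma\subseteq F_n)$ over all possible paths $\gamma$ starting at $u$.

A path from $u$ to $v$ with $k\ge1$ shortcuts consists of vertex-disjoint paths
$\gamma_0,\dots,\gamma_k$ of $F_n$, each joined to the next by a shortcut. For a
fixed path $\gamma$, the event $\{\gamma\subseteq F_n\}$ depends only on the
pairs $(P_j,R_j)$ with $j\in\gamma$. These events are therefore independent for
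vertex-disjoint paths. Given $(T_n,F_n)$, the $k$ joining pairs are all
shortcuts with probability at most $(\beta/n)^k$. So a given sequence
$\gamma_0,\dots,\gamma_k$ occurs with probability at most
$(\beta/n)^k\prod_l\PP(\gamma_l\subseteq F_n)$. Sum this bound over all
sequences of directed paths, disjoint or not, in which $\gamma_0$ starts at $u$
and $\gamma_k$ ends at $v$. The probability that some path from $u$ to $v$ uses
a shortcut is then at most
\begin{equation}\label{eq:paths}
\sum_{k\ge1}\Big(\frac\beta n\Big)^k\chi_u\Big(\frac n{1-2p}\Big)^{k-1}\chi_v
=\frac{\beta\chi_u\chi_v}{(1-\rho)n}.
\end{equation}
For $u,v\in[K]$ this is $O(n^{2p-1})=o(1)$, which proves (a). Summing
\eqref{eq:paths} over $v$ gives
\[
\EE|\cC_n(u)|\le\chi_u+\frac{\rho\chi_u}{1-\rho}=\frac{\chi_u}{1-\rho}.
\]
Part (b) follows from \eqref{eq:chi}, because $S_2(\Gp)=\sum_u|\cC_n(u)|$.
\end{proof}

\begin{lem}[Large connected sets contain early vertices]\label{lem:late}
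For every $\delta>0$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}
\PP\big(\Gp-[K]\text{ has a component of size at least }\delta n^p\big)=0 .
\]
\end{lem}

\begin{proof}
Fix an integer $r>1/p$ and a number $M>0$. Given $(T_n,F_n)$, start from
$\Lambda_0=F_n-[K]$, and insert each pair of its vertices that is not an edge of
$T_n$ at an independent exponential time of rate $1/n$. Call the resulting
process $(\Lambda_t)$. At time $t_n=-n\log(1-\beta/n)$ it has the law of
$\Gp-[K]$. Since $t_n\to\beta<1$, we may assume $t_n\le1$.

Two components of sizes $a$ and $b$ merge at rate at most $ab/n$, and the merger
raises $S_r$ by
\[
(a+b)^r-a^r-b^r\le2^r(a^{r-1}b+ab^{r-1}).
\]
Summing over unordered pairs of components shows that the drift of $S_r$ is at
most $2^rS_rS_2/n$. Let $f=S_r\mathbf 1\{S_2\le Mn\}$. As $S_2$ never decreases,
the drift of $f$ is zero when $S_2>Mn$ and at most $2^rMf$ otherwise. Thus
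$\frac{d}{dt}\EE f(\Lambda_t)\le2^rM\,\EE f(\Lambda_t)$, and
\[
\EE f(\Gp-[K])\le e^{2^rM}\,\EE S_r(F_n-[K]).
\]
Each component of $F_n-[K]$ is the set of descendants of its least vertex. By
Lemma~\ref{lem:forest}(a),
\[
\EE S_r(F_n-[K])\le\sum_{K<i\le n}\EE D_i(n)^r\le c_rn^{pr}\sum_{i>K}i^{-pr}.
\]
On the event in the statement, either $S_2(\Gp)>Mn$ or
$f(\Gp-[K])\ge\delta^rn^{pr}$. By Markov's inequality and
Lemma~\ref{lem:paths}(b), its probability is at most
\[
\frac cM+c_r\,e^{2^rM}\delta^{-r}\sum_{i>K}i^{-pr}
\]
for a constant $c$. Let $K\to\infty$, using $pr>1$, and then $M\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blobs}}\label{sec:blobproof}

This subsection is not needed for root finding.

\begin{lem}[Blob counts]\label{lem:counts}
Theorem~\ref{thm:blobs}(b) holds, and $\rho_n:=\beta S_2(F_n)/n\probc\rho$.
\end{lem}

\begin{proof}
The means $a_k(m)=\EE N_{m,k}$ satisfy
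\[
a_k(m+1)=\Big(1-\frac{pk}m\Big)a_k(m)+b_k(m),
\]
where $b_1(m)=1-p$ and $b_k(m)=p(k-1)a_{k-1}(m)/m$ for $k\ge2$. Suppose that
$b_k(m)\to b$. Then $h(m)=a_k(m)-bm/(1+pk)$ obeys
$h(m+1)=(1-pk/m)h(m)+o(1)$, so $h(m)=o(m)$. Now $(1+p)q_1=1-p$ and
$(1+pk)q_k=p(k-1)q_{k-1}$, so induction on $k$ gives $a_k(n)/n\to q_k$.

Changing one pair $(P_j,R_j)$ deletes at most one edge of $F_n$ and inserts at
most one, which changes $N_{n,k}$ by at most $4$. Hence
$\operatorname{Var}N_{n,k}=O(n)$ and $N_{n,k}/n\probc q_k$. The blob of a
uniform vertex has size $k$ with probability $ka_k(n)/n\to kq_k$. Summing
$q_k=\frac{1-p}p\int_0^1x^{1/p}(1-x)^{k-1}\,dx$ under the integral gives
\[
\sum_{\ell\ge k}q_\ell=\frac{1-p}pB\Big(k,\frac1p\Big),\qquad
\sum_kkq_k=1,\qquad\sum_kk^2q_k=\frac1{1-2p}.
\]
The tail asymptotic follows from $B(k,1/p)\sim\Gamma(1/p)k^{-1/p}$.

Finally, $\rho_n\ge\beta\sum_{k\le J}k^2N_{n,k}/n$ for every $J$. So
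$(\rho-\rho_n)_+$ tends to zero in probability, and also in mean because it is
bounded. Since $\EE\rho_n\le\rho$ by Lemma~\ref{lem:forest}(b), we get
$\EE|\rho_n-\rho|\le2\EE(\rho-\rho_n)_+\to0$.
\end{proof}

\begin{lem}[Component of a fixed vertex]\label{lem:amplify}
For fixed $u$, $|\cC_n(u)|=|\cB_n(u)|/(1-\rho)+o_{\PP}(n^p)$.
\end{lem}

\begin{proof}
Write $X=|\cC_n(u)|$ and $W=W_{n,1}$, and let $d$ be the maximum degree of
$T_n$. We have
\begin{equation}\label{eq:sizes}
\EE X=O(n^p),\quad W=O_{\PP}(n^p),\quad \EE S_3(F_n)=o(n^{1+p}),\quad
d=O_{\PP}(\log n).
\end{equation}
The first bound is Lemma~\ref{lem:paths}(b). The next two follow from
Lemma~\ref{lem:forest}(a), which gives $\EE W^r=O(n^{pr})$ for integers $r>1/p$
and $\EE S_3(F_n)=O(n\log n+n^{3p})$. For the last, the number $\kappa_i$ of
children of $i$ in $T_n$ has $\EE2^{\kappa_i}=\prod_{m=i}^{n-1}(1+1/m)=n/i$, so
$\EE2^{d-1}\le n^2$.

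Condition on $(T_n,F_n)$, and declare $\cB_n(u)$ discovered. At step $s$, take
the least discovered vertex $v_s$ that has not been used, reveal its shortcuts
to undiscovered blobs, and discover every blob that is hit. Let $Y_s$ be the
number of vertices so gained, and let $\mu_s$ be its conditional mean given the
earlier steps. The exploration stops after exactly $X$ steps, and
\begin{equation}\label{eq:explore}
X=|\cB_n(u)|+\sum_{s\le X}\mu_s+\sum_{s\le X}(Y_s-\mu_s).
\end{equation}

At each step the undiscovered blobs are hit independently. A blob of size $w$,
joined to $v_s$ by $e$ edges of $T_n$, is hit with probability
$1-(1-\beta/n)^{w-e}$. This lies between $\beta(w-e)/n-(\beta w/n)^2$ and
$\beta w/n$. The discovered blobs contribute at most $WX$ to $S_2(F_n)$, the
numbers $e$ sum to at most $d$, and $S_3(F_n)\le W^2n$. Hence, simultaneously
for all $s\le X$,
\[
0\le\rho_n-\mu_s\le\frac{W(X+d+W)}n=o_{\PP}(1).
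\]
By Lemma~\ref{lem:counts}, the first sum in \eqref{eq:explore} is
$\rho X+o_{\PP}(n^p)$.

The second sum is a martingale evaluated at the stopping time $X\le n$, and its
increments have conditional variance at most $\beta S_3(F_n)/n$. Its second
moment given $(T_n,F_n)$ is therefore at most
\[
\EE[X\mid T_n,F_n]\,\frac{\beta S_3(F_n)}n=o_{\PP}(n^{2p}),
\]
by \eqref{eq:sizes}. So this sum is $o_{\PP}(n^p)$, and \eqref{eq:explore}
becomes $(1-\rho)X=|\cB_n(u)|+o_{\PP}(n^p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blobs}]
Part (b) is Lemma~\ref{lem:counts}. By Lemma~\ref{lem:forest}(a) and Fatou's
lemma, $\EE\sum_i\zeta_i^r<\infty$ for integers $r>1/p$. Thus $\zeta_i\to0$
almost surely, and by Lemma~\ref{lem:forest}(c) the infinitely many founders can
be listed as $I_1,I_2,\dots$ with $\zeta_{I_1}>\zeta_{I_2}>\cdots>0$.

Fix $K$ and $\eps>0$. Choose $\delta>0$ and then $J$ so that, outside an event of
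probability at most $\eps+o(1)$, we have $\zeta_{I_K}>\delta$, the vertices
$I_1,\dots,I_K$ lie in $[J]$, and every blob or component avoiding $[J]$ has
fewer than $\delta n^p$ vertices. The last requirement can be met by
Lemma~\ref{lem:late}.

The blobs that meet $[J]$ are those with a founder $i\le J$. By
Lemma~\ref{lem:paths}(a), whp they lie in distinct components, and these are all
the components that meet $[J]$. After division by $n^p$, the blob of such a
founder $i$ has size $\zeta_i+o_{\PP}(1)$. By Lemma~\ref{lem:amplify}, its
component has size $\zeta_i/(1-\rho)+o_{\PP}(1)$. These finitely many limits are
distinct. So, outside an event of probability at most $\eps+o(1)$,
\[
\cB_{n,k}=\cB_n(I_k),\qquad\cC_{n,k}=\cC_n(I_k)\qquad\text{for all }k\le K .
\]
Since $\eps$ is arbitrary, these identities hold whp. Together with the size
estimates just given, they prove (c). They also prove (a), because the root is
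a founder and so $\PP(1\notin\{I_1,\dots,I_K\})\to0$ as $K\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:root}}\label{sec:rootproof}

\begin{proof}
The events $\{P_j=1,\,R_j=1\}$ are independent and their probabilities have
infinite sum. So the root almost surely acquires infinitely many children in the
forest; let $a<b$ be the first two. By Lemma~\ref{lem:forest}(c), choose
$\delta>0$ with $\PP(\min\{\zeta_a,\zeta_b\}\le\delta)\le\eps/3$. Then choose
$K$ so that $\PP(b>K)\le\eps/3$ and the upper limit in Lemma~\ref{lem:late} is at
most $\eps/3$. Put $x=\delta n^p$. Using also Lemma~\ref{lem:paths}(a), we see
that with probability at least $1-\eps-o(1)$:
\begin{enumeratei}
\item $a,b\in[K]$ and $D_a(n),D_b(n)\ge x$;
\item every path of $\Gp$ with both ends in $[K]$ lies in $F_n$;
\item every connected set of at least $x$ vertices of $\Gp$ meets $[K]$.
\end{enumeratei}
We show that (i)--(iii) force $1\in\cH_{K,K}(G_n^\circ)$. Write $\cC=\cC_n(1)$.

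By (i), $|\cC|\ge x$. By (iii), at most $K$ components have $x$ or more
vertices. Hence $\cC$ is one of $\cC_{n,1},\dots,\cC_{n,K}$.

By (i) and (ii), the only path from $a$ to $b$ is $a,1,b$. So $a$ and $b$ lie in
different components of $\cC-\{1\}$, each with at least $x$ vertices, and
\[
\psi_{\cC}(1)\le|\cC|-x .
\]
Now let $v\ne1$ be a vertex of $\cC$ with $\psi_{\cC}(v)\le\psi_{\cC}(1)$. Let
$A$ consist of $v$ and all components of $\cC-\{v\}$ other than the one
containing $1$. Then $A$ is connected and $|A|\ge|\cC|-\psi_{\cC}(v)\ge x$. By
(iii), $A$ contains a vertex $w\le K$. Take a path from $1$ to $w$. It contains
$v$, by the definition of $A$. It lies in $F_n$ by (ii), so labels increase along
it. Therefore $v\le w\le K$.

Thus every vertex of $\cC$ whose score is at most that of the root belongs to
$[K]$. It follows that $1\in\TopJ_K(\cC)\subseteq\cH_{K,K}(G_n^\circ)$, however
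ties are broken.
\end{proof}

\begin{thebibliography}{BBHR25}

\bibitem[AN72]{AN72} K.~B. Athreya and P.~E. Ney, \emph{Branching Processes},
Springer, 1972.

\bibitem[BB16]{BB16} E.~Baur and J.~Bertoin, Weak limits for the largest
subpopulations in Yule processes with high mutation probabilities,
arXiv:1603.06564, 2016.

\bibitem[BBHR25]{BBHR25} S.~Banerjee, S.~Bhamidi, R.~van der Hofstad and R.~Ray,
Non-equilibrium coagulation processes and subcritical percolation on evolving
networks, arXiv:2512.15561, 2025.

\bibitem[BCL23]{BCL23} S.~Briend, F.~Calvillo and G.~Lugosi, Archaeology of
random recursive dags and Cooper--Frieze random networks,
\emph{Combin. Probab. Comput.} 32 (2023).

\bibitem[BDL17]{BDL17} S.~Bubeck, L.~Devroye and G.~Lugosi, Finding Adam in
random growing trees, \emph{Random Structures Algorithms} 50 (2017), 158--172.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart,
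\emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem[BS26]{BS26} S.~Bhamidi and A.~Sakanaveeti, Subcritical percolation and
network archaeology on random recursive tree substrate networks,
arXiv:2607.21428, 2026.

\bibitem[CX24]{CX24} H.~Crane and M.~Xu, Root and community inference on the
latent growth process of a network, \emph{J. R. Stat. Soc. Ser. B} 86 (2024).

\bibitem[DLM26]{DLM26} L.~Devroye, G.~Lugosi and N.~Maitra, Finding Adam in noisy
trees, arXiv:2607.18201, 2026.

\bibitem[Jan08]{Jan08} S.~Janson, The largest component in a subcritical random
graph with a power law degree distribution, \emph{Ann. Appl. Probab.} 18 (2008),
1651--1668.

\bibitem[JL08]{JL08} S.~Janson and M.~J. Luczak, Susceptibility in subcritical
random graphs, \emph{J. Math. Phys.} 49 (2008), 125207.

\bibitem[JS12]{JS12} S.~Janson and J.~Spencer, Phase transitions for modified
Erd\H{o}s--R\'enyi processes, \emph{Ark. Mat.} 50 (2012), 305--329.

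\bibitem[K\"ur16]{Kur16} R.~K\"ursten, Random recursive trees and the elephant
random walk, \emph{Phys. Rev. E} 93 (2016), 032111.

\bibitem[PQ26]{PQ26} Y.~Peres and S.~Qin, Mixing times of step-reinforced random
walks, arXiv:2604.07207, 2026.

\bibitem[Sim55]{Sim55} H.~A. Simon, On a class of skew distribution functions,
\emph{Biometrika} 42 (1955), 425--440.

\bibitem[SW07]{SW07} J.~Spencer and N.~Wormald, Birth control for giants,
\emph{Combinatorica} 27 (2007), 587--628.

\end{thebibliography}

\end{document}
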